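# When Can a Crowd Grade Itself? Stopping Rules and Self-Fulfilling Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing platform without gold labels can grade workers against their own aggregated answers and send more work to those who agree most often. Abraham et al. proposed this scheme and asked whether it yields accurate labels or a *self-fulfilling loop*. We study the question for i.i.d. binary tasks and arbitrarily correlated workers, sampled with replacement by the bandit algorithm Exp3 with small steps.

We show that the answer depends on the stopping rule through one number: the expected final vote lead $L$ on a task of uniformly random bias. Fix the learning horizon (the sum of the step sizes), and start from a crowd whose bias is bounded away from zero. For rules with bounded cost away from ties, the worst-case fraction of overturned majorities tends to zero as the cap on votes grows **if and only if** $L=\infty$. Every such rule with worst-case error bounded below $1/2$ meets this condition. Fixed-size majority and the sequential probability ratio test fail it, however many votes they use. No capped rule is safe on all workloads at all horizons.

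We also show that weighting each task by the square root of its stopping time gives polynomial error bounds. With finitely many task types and a correct initial crowd, this version stays accurate at any horizon and nearly matches the cost of the cheapest correct team.

**Keywords:** Crowdsourcing; ground truth; stopping rules; self-training; multi-armed bandits.

## 1 Introduction

Workers on a crowdsourcing platform are usually evaluated on *gold HITs*, which are human intelligence tasks with known answers. Expert-made gold is expensive, so it is tempting to let the crowd make it. Abraham, Alonso, Kandylas, Patel, Shelford and Slivkins [1] describe such a system. A *stopping rule* collects votes on a HIT until one answer is far enough ahead, and that answer is declared gold. A bandit algorithm then directs future HITs to workers who agreed with it.

This system grades its own work. The authors of [1] close by asking whether it stays accurate, or whether workers who share a mistake can come to dominate the vote and certify one another. The worry is natural, because agreement rewards consistency and a faction can be consistently wrong.

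We find that protection can come from the stopping rule. Suppose the mix of workers changes gradually. Before its majority on some HIT is reversed, that HIT must pass through a tie. A reliable stopping rule collects about $1/m^2$ votes on a HIT of bias $m$, and all these votes are graded against the current majority. So the HITs that are about to flip dominate the scores, and they favor the workers who hold them in place. The growth rate $1/m^2$ turns out to be the critical one for this effect.

We consider binary HITs and replace the greedy index of [1] by Exp3 with a small step size $\eta$. For $N$ HITs, we call $T=\eta N$ the *horizon*. The *drift* is the fraction of the workload on which the initial majority has been lost. Our contributions are as follows.

**1. A potential for every stopping rule.** On any workload, agreement scores are the negative gradient of an explicit potential, up to a shift common to all workers. The potential has a barrier at ties. Its area on each side of the tie is exactly $(L-1)/2$, where $L$ is the expected final lead when the bias is uniform on $[-1,1]$.

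**2. A characterization of the rules that prevent loops.** We bound the drift for every rule and workload, independently of the number of workers, and give a lower bound with two workers. Suppose that all HITs of bias at least $1/2$ cost $\Theta(c)$ votes, and at least 8. Then the worst-case drift from initial bias $1/2$, at a horizon of order $1/c$, is $\Theta(c/L)$.

For uncapped rules with bounded cost away from ties, this yields a dichotomy: the drift at every fixed horizon vanishes as the cap grows exactly when $L=\infty$. A nontrivial worst-case error guarantee for a *single* HIT forces $L=\infty$, and so protects the whole loop. The horizon has to appear in these results: for every capped rule there is a workload on which a correct crowd eventually becomes wrong on 99% of HITs.

**3. Gold creation at nearly optimal cost.** With the plain agreement score and the stopping rule of [1], our drift bound improves only logarithmically with the cap. Weighting each HIT by the square root of its stopping time makes the improvement polynomial. It also turns the potential into the average cost, approximately and up to scaling and a shift.

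Suppose the initial crowd is correct, and either there are finitely many HIT types or all workers lean toward the correct answer by a fixed margin. Then this loop stays accurate and approaches the cost of the cheapest correct team under the same rule. It uses no gold labels.

Section 2 discusses related work and Section 3 gives the model. Section 4 defines the loop and derives its potential. Section 5 proves the upper bound, and Section 6 proves the lower bounds and the characterization. Section 7 treats the weighted score, and Section 8 concludes.

## 2 Related work

Estimating worker quality without ground truth goes back to Dawid and Skene [9]. Karger et al. [12] and Bonald and Combes [4] give optimality guarantees, and Khetan and Oh [14] add task difficulty and adaptive assignment. In these models a worker's reliability is a fixed parameter, so one faction cannot share a mistake on particular tasks while another gets them right. We allow this.

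Abraham et al. [2] and Li et al. [16] combine stopping with worker selection. Boyarskaya and Ipeirotis [6] analyze the rule that stops at a fixed lead, which is Wald's sequential probability ratio test [18]. These papers evaluate a rule by its cost and error. We evaluate it by its effect on who is asked in the future.

Closest to our setting, Keswani et al. [13] study closed-loop task allocation with committees sampled with replacement. They show that an initial bias can persist, and that a good prior gives accurate annotators an expected gain in weight. Their committees have a fixed size, and they do not bound how far a correct majority can drift.

Kumar et al. [15] show that repeated self-training on a fixed distribution increases a margin loss at most linearly in the number of rounds. Collapse and lock-in under majority-vote rewards have been studied for language models [11, 19]. We know of no earlier result that identifies which sequential voting rules prevent such drift.

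Several ingredients of our analysis have precedents. Xiong et al. [20] observe that adaptive sample counts implement a nonlinear objective when rewards come from a verifier. Mussmann and Liang [17] make a similar observation for uncertainty sampling with true labels. Penalizing examples near a decision boundary is the principle of low-density separation [8]. The passage from reinforcement learning to replicator dynamics, and their gradient structure, are classical [5, 10]. Our additions are the identity for the barrier and the matching bounds on how much of the workload can cross it.

## 3 Preliminaries

There are $n\ge2$ workers. A HIT has two answers, $\pm1$, and is described by a vector $b\in[-1,1]^n$. Each time worker $i$ is asked, she returns an independent vote with mean $b_i$. Our algorithms treat the two answers symmetrically, so in the analysis we call the correct answer $+1$.

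**Probabilistic assumptions.** HITs are drawn independently from an unknown distribution, the *workload*. It is arbitrary, and $b_i$ may be negative. Workloads on $\{\pm1\}^n$ describe individuals who repeat their answer if asked again, with any joint distribution of mistakes. Fractional values describe a "worker" that is really a large group of people.

A *team* is a distribution $x$ over workers. In each round a worker is drawn from $x$, so the votes $X_1,X_2,\dots$ on a HIT are i.i.d. with mean $m=\langle x,b\rangle$. We call $m$ the team's *bias* on the HIT, and its sign the team's *verdict*. We write $\Pr_m$ and $\mathbb E_m$ for this law, and $S_t=X_1+\dots+X_t$.

**Stopping rules.** A stopping rule sees only the votes, is symmetric in the two answers, and may be randomized. It stops at a round $\tau\ge2$ that is not tied, and outputs $\hat Y=\operatorname{sign}S_\tau$. Unless we call it *uncapped*, it satisfies $\tau\le M$ for some cap $M$. Define
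$$c(m)=\mathbb E_m[\tau],\qquad L=\frac12\int_{-1}^1\mathbb E_m|S_\tau|\,dm .$$
The *cost* of a team is $\mathrm{cost}(x)=\mathbb E_b\,c(\langle x,b\rangle)$. Its *error rate* is the probability that $\hat Y=-1$ on a fresh HIT.

We use two results of Wald [18], valid whenever $c(m)<\infty$. First, $\mathbb E_mS_\tau=m\,c(m)$. Second, if the rule errs with probability at most $\delta<1/2$ at bias $m\in(0,1)$, then
$$c(m)\ge\frac{\mathrm{kl}_\delta}{m\ln\frac{1+m}{1-m}}\ge\mathrm{kl}_\delta\,\frac{1-m^2}{2m^2},\qquad \mathrm{kl}_\delta=(1-2\delta)\ln\frac{1-\delta}{\delta}.\tag{1}$$

**Drift.** The initial team $x_0$ has full support, with smallest entry $x_{\min}$. Let $y_0(b)=\operatorname{sign}\langle x_0,b\rangle\in\{-1,0,1\}$. For $r\ge 0$, define
$$\mathrm{drift}_r(x)=\Pr_b\big[\,y_0(b)\langle x,b\rangle\le r\,\big].$$
The *drift* of $x$ is $\mathrm{drift}_0(x)$. An instance has *margin* $\gamma$ if $\langle x_0,b\rangle\ge\gamma$ for every HIT.

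## 4 Grading workers by agreement

### 4.1 Algorithm

The *loop* has a step size $\eta$ and a parameter $\theta\in\{0,\frac12\}$. For $k=0,\dots,N-1$:

1. Run the stopping rule on a fresh HIT with team $x_k$, and publish $\hat Y$.
2. Let $\ell_i$ be $\tau^\theta$ times the number of votes that worker $i$ cast against $\hat Y$.
3. Set $x_{k+1,i}\propto x_{k,i}\exp(-\eta\,\ell_i/x_{k,i})$.

This is the loss version of Exp3 [3, 7]. We call $\theta=0$ the *plain score*. We write $T=\eta N$, $B=M^{1+\theta}$ and $K=BM$.

**Discussion.** For the plain score, $\mathbb E[\ell_i/x_i]$ is $\mathrm{cost}(x)$ times the rate at which worker $i$'s votes disagree with the published answers. So it ranks workers by the agreement rate used in [1].

Our results do not cover the greedy index of [1], and in our model a gradual update is needed. Scores do not change during a HIT, so a greedy choice would let one worker cast all the votes. A worker who always gives the same answer would then have a perfect record.

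### 4.2 Analysis

Imagine that $M$ votes are drawn in advance, and let conditioning on $X_t$ mean fixing that vote. Define
$$A(m)=\sum_{t=1}^M\mathbb E_m\big[\tau^\theta\,\mathbf 1\{\tau\ge t,\ \hat Y=+1\}\,\big|\,X_t=-1\big],\qquad \beta(m)=\frac{A(m)-A(-m)}2 .\tag{2}$$
For $z\in[-1,1]$ and a team $x$, let
$$u(z)=\int_z^1\beta,\qquad\psi(z)=\int_z^1u,\qquad U(x)=\mathbb E_b\,u(\langle x,b\rangle).$$
We call $U$ the *potential*. The *score vector* is $s(x)=-\nabla U(x)=\mathbb E_b[\beta(\langle x,b\rangle)\,b]$. The area under the barrier $u$ on one side of the tie is
$$\Lambda=\psi(0)=\int_0^1m\,\beta(m)\,dm .$$

**Lemma 1.** *For a team $x$ of full support, $\mathbb E[\ell_i/x_i]=\bar\ell(x)-s_i(x)$, where $\bar\ell(x)$ does not depend on $i$. The function $\beta$ is an odd polynomial, positive on $(0,1]$, with $|\beta|\le B/2$ and $|\beta'|\le K$. Hence $u$ is even, nonnegative, and decreasing on $[0,1]$.*

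*Proof.* Fix $b$. In round $t$, worker $i$ is drawn and votes $\pm1$ with probability $x_i(1\pm b_i)/2$. The rule does not see who voted, so by symmetry
$$\mathbb E[\ell_i/x_i\mid b]=\tfrac{1-b_i}2A(m)+\tfrac{1+b_i}2A(-m)=\tfrac12\big(A(m)+A(-m)\big)-\beta(m)\,b_i .$$
Averaging over $b$ gives the first claim.

Clearly $0\le A\le B$. Sequences of $M$ votes with biases $m$ and $m'$ can be coupled to differ with probability at most $M|m-m'|/2$, so $|A'|\le K$.

Put $p=(1+m)/2$ and $q=1-p$. For $a>d$, consider all sequences with $a$ positive and $d$ negative votes. Sum, over these sequences, the probability that the rule stops exactly at the end when fed the sequence. Let $\nu_{a,d}$ be $(a+d)^\theta$ times this sum. Then
$$A(m)=\sum_{a>d\ge1}\nu_{a,d}\;d\,p^aq^{d-1}.$$
For $m>0$, each term is at least the corresponding term of $A(-m)$. The inequality is strict if $d=1$ and $\nu_{a,1}>0$. Such a term exists, because on the sequence $-,+,+,+,\dots$ the rule stops with output $+1$. ∎

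For the plain score, $\beta$ is essentially half the cost, and $\Lambda$ has a closed form.

**Lemma 2.** *Let $\theta=0$. Then*

*(a) $c(m)-m^{-2}\le2\beta(m)\le c(m)$ for all $m\in(0,1]$;*

*(b) $\Lambda=(L-1)/2$.*

*Proof.* Let $\tilde A(m)=\sum_{a>d\ge0}\nu_{a,d}\,a\,p^{a-1}q^d$. The event $\{\tau\ge t\}$ does not depend on $X_t$. Fixing $X_t=+1$ or $X_t=-1$ in each term of $c(m)=\sum_t\Pr_m[\tau\ge t]$ gives
$$c(m)=\tilde A(m)+A(-m)=A(m)+\tilde A(-m).$$
It follows that
$$2\beta(m)=\sum_{a>d\ge0}\nu_{a,d}\,a\,\big(p^{a-1}q^d-q^{a-1}p^d\big),\tag{3}$$
and that $c(m)-2\beta(m)=\tilde A(-m)+A(-m)\ge0$.

For (a), note that $q\le p$ and $a>d$. So the monomials $q^{a-1}p^d$ and $q^ap^{d-1}$ are both at most $(pq)^{(a+d-1)/2}$. With $w=\sqrt{1-m^2}=2\sqrt{pq}$, this gives $c(m)-2\beta(m)\le\mathbb E_0[\tau w^{\tau-1}]$. By the AM–GM inequality, $t\,w^{t-1}\le\sum_{j=0}^{t-1}w^{2j}\le m^{-2}$.

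For (b), write $\Lambda=\frac12\int_{-1}^1m\beta(m)\,dm$. By (3) and the symmetry between $p$ and $q$,
$$\Lambda=\sum\nu_{a,d}\,a\int_0^1(2p-1)\,p^{a-1}q^d\,dp=\sum\nu_{a,d}\,\frac{a!\,d!}{(a+d+1)!}\,(a-d-1).$$
The fraction is the probability of a given sequence under a uniformly random bias, and $a-d$ is its final lead. The sum covers the sequences with output $+1$, which account for half of $L-1$. ∎

Next we relate the loop to the replicator field $v_i(x)=x_i\big(s_i(x)-\langle x,s(x)\rangle\big)$. By the Cauchy–Schwarz inequality,
$$\langle s,v\rangle=\sum_ix_i\big(s_i-\langle x,s\rangle\big)^2\ \ge\ \|v\|_1^2 .\tag{4}$$

**Lemma 3.** *Let $\sigma=BT\sqrt{n/N}$ and assume $\sigma\le1$. Then $\|x_{k+1}-x_k\|_1\le2\eta B$, and the following hold.*

*(a) Suppose $\|\nabla F(x)\|_\infty\le K$ and $\|\nabla F(x)-\nabla F(x')\|_\infty\le K\|x-x'\|_1$ for all teams $x,x'$. Then*
$$\mathbb E\max_{k\le N}\Big|F(x_k)-F(x_0)-\eta\sum_{j<k}\langle\nabla F(x_j),v(x_j)\rangle\Big|\le4K\sigma .$$

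*(b) As $N\to\infty$ with $T$ fixed, $x_N$ converges in probability to the solution of $\dot x=v(x)$ at time $T$, started from $x_0$.*

*(c) For every team $x^*$,*
$$\mathbb E\,\frac1N\sum_{k<N}\langle s(x_k),x^*-x_k\rangle\le\frac{\ln(e/x_{\min})}T .$$

*Proof.* Consider one step, from $x$ to $x'$. We have $\sum_i\ell_i\le B/2$ and $\mathbb E\ell_i\le x_iB$. Hence $\mathbb E\sum_i\ell_i^2/x_i\le nB^2/2$.

Put $z_i=x_i(1-e^{-\eta\ell_i/x_i})$ and $Z=\sum_iz_i$. Then $0\le\eta\ell_i-z_i\le\eta^2\ell_i^2/(2x_i)$ and $Z\le\eta B/2\le1/2$. The step is $x'-x=(Zx-z)/(1-Z)$, which has norm at most $2\eta B$.

Let $G=(\sum_j\ell_j)\,x-\ell$. Then $\|G\|_1\le B$, and $\mathbb EG=v(x)$ by Lemma 1. Moreover,
$$\mathbb E\|x'-x-\eta G\|_1\le\mathbb E\big[Z\|x'-x\|_1\big]+2\,\mathbb E\|\eta\ell-z\|_1\le\eta^2nB^2 .$$

For (a), the expression inside the absolute value is the martingale $\eta\sum_{j<k}\langle\nabla F(x_j),G_j-v(x_j)\rangle$ plus two remainders. By Doob's $L^2$ inequality, the martingale contributes at most $2\eta KB\sqrt N\le2K\sigma$. The error in the last display contributes at most $K\sigma^2$. The Taylor remainders contribute at most $N\cdot\frac K2(2\eta B)^2\le K\sigma^2$.

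For (b), apply (a) to each coordinate $F(x)=x_i$. Since $v$ is Lipschitz, the discrete Gronwall inequality shows that $x_k$ tracks the Euler scheme for $\dot x=v(x)$, which converges to the solution.

For (c), the inequalities $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $\ln(1+z)\le z$ give
$$\ln\frac{x_i'}{x_i}\ge\eta\Big(\sum_j\ell_j-\frac{\ell_i}{x_i}\Big)-\frac{\eta^2}2\sum_j\frac{\ell_j^2}{x_j}.$$
Summing over steps and taking expectations,
$$\ln(1/x_{\min})\ge\eta\,\mathbb E\sum_k\big(s_i(x_k)-\langle x_k,s(x_k)\rangle\big)-\sigma^2/4.$$
Average this over $i\sim x^*$ and divide by $T$. ∎

Part (c) explains the role of the horizon. From a uniform start, the loop has regret $O(\ln n/T)$ per HIT for its own score, whatever the cap. So the horizon needed for learning does not grow with $M$.

## 5 Stopping rules that limit drift

Fix a failure probability $\rho\in(0,1)$. We take the steps small enough that
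$$N\ge64\,n\,M^8\,T^2/\rho^2 .\tag{5}$$

**Theorem 4.** *Consider any stopping rule, workload and initial team, with $\theta\in\{0,\frac12\}$. Let $H=U(x_0)+1$ and assume (5). With probability at least $1-\rho$, the following hold for all $k\le N$.*

*(a) $U(x_k)\le H$, and for every $r\in[0,1)$,*
$$\mathrm{drift}_r(x_k)\le\frac{H\,(1+\sqrt{HT})}{\psi(r)} .$$
*In particular, for the plain score the drift is at most $2H(1+\sqrt{HT})/(L-1)$.*

*(b) Suppose the support of the workload is covered by $J$ sets of $\ell_\infty$-diameter at most $r$, where $1/M\le r<1/2$. Then the drift of $x_k$ is at most $JH/u(2r)$.*

The potential alone cannot prove (a), because it is as low behind the barrier as in front of it. We therefore use a second function, which measures how much of the barrier each HIT has crossed.

*Proof.* Let $\Psi(x)=\mathbb E_b\,\psi\big(y_0(b)\langle x,b\rangle\big)$. It has three properties.

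- $\Psi(x)\ge\psi(r)\,\mathrm{drift}_r(x)$, because $\psi$ is nonnegative and nonincreasing on $[-1,1]$.
- $\Psi(x_0)\le U(x_0)$, because $\psi(z)\le u(z)$ for $z\ge0$.
- $\|\nabla\Psi(x)\|_\infty\le U(x)$, because $\psi'=-u$ and $u$ is even.

By Lemma 1, both $U$ and $\Psi$ satisfy the hypothesis of Lemma 3(a). Condition (5) gives $K\sigma\le\rho/8$. By Markov's inequality, with probability at least $1-\rho$ the maximal deviations in Lemma 3(a) are at most 1 for both functions. We work on this event.

For $U$, inequality (4) gives
$$U(x_k)+\eta\sum_{j<k}\|v(x_j)\|_1^2\le H .$$
Hence $U(x_k)\le H$ for all $k$, and $\eta\sum_{j<k}\|v(x_j)\|_1\le\sqrt{HT}$ by Cauchy–Schwarz. For $\Psi$ we then obtain
$$\Psi(x_k)\le U(x_0)+1+\eta\sum_{j<k}U(x_j)\,\|v(x_j)\|_1\le H+H\sqrt{HT}.$$
This proves (a). The formula for the plain score follows from Lemma 2(b).

For (b), one step changes every bias by at most $2\eta B\le2\sigma\le1/M\le r$. So if $y_0(b)\langle x_k,b\rangle\le0$, then $|\langle x_j,b\rangle|\le r$ for some $j\le k$. At that step, all HITs in a covering set that contains $b$ have absolute bias at most $2r$. Since $U(x_j)\le H$, this set has probability at most $H/u(2r)$. There are at most $J$ such sets. ∎

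For the plain score and an instance of margin $\gamma$, Lemma 2(a) gives
$$H\le1+\frac12\int_\gamma^1c(m)\,dm .\tag{6}$$
Thus the numerator in Theorem 4(a) is controlled by the cost of easy HITs, while the denominator grows with the rule's patience on hard ones. An error guarantee for single HITs forces this patience.

**Corollary 5.** *Let $\epsilon,\delta\in(0,1/100]$, and suppose the rule errs with probability at most $\delta$ at every bias $m\ge\epsilon$. Run the loop with the plain score and assume (5). With probability at least $1-\rho$, every team $x_k$ has error rate at most*
$$\Pr_b[\langle x_0,b\rangle\le0]+\delta+\frac{64\,H(1+\sqrt{HT})}{\ln(1/\delta)\,\ln(1/\epsilon)} .$$

*Proof.* The error rate is at most $\Pr_b[\langle x_0,b\rangle\le0]+\delta+\mathrm{drift}_\epsilon(x_k)$. We have $\mathrm{kl}_\delta\ge\max\{4,\frac12\ln(1/\delta)\}$. So (1) and Lemma 2(a) give $\beta(m)\ge\mathrm{kl}_\delta/(16m^2)$ on $[\epsilon,\frac12]$. Therefore
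$$\psi(\epsilon)=\int_\epsilon^1(m-\epsilon)\beta(m)\,dm\ge\frac{\mathrm{kl}_\delta}{16}\Big(\ln\frac1{2\epsilon}-1\Big)\ge\frac{\ln(1/\delta)\ln(1/\epsilon)}{64}.$$
Now apply Theorem 4(a). ∎

**Discussion.** The rule of [1], modified so that it does not stop on a tie, is
$$\text{stop if }\ |S_t|\ge\max\{1,\ C\sqrt t-\epsilon t\}.\tag{7}$$
Take $C=C_t=\sqrt{2\ln(2t^2/\delta)}$, which up to constants is the version analyzed in [1, Lemma 1]. By Hoeffding's inequality it satisfies the hypothesis of Corollary 5, and $c(m)=O(m^{-2}\ln\frac1{\delta m})$ uniformly in $\epsilon$. So for any fixed margin and horizon, the excess error tends to zero with $\epsilon$, on all workloads at once.

## 6 Stopping rules that allow drift

### 6.1 A matching lower bound

Let $\beta_0=\min_{m\in[1/2,1]}\beta(m)$, which is positive by Lemma 1. In the following instance, a minority faction is perfect on common HITs and wrong on rare ones. The rare HITs vary in difficulty, so they meet the barrier a few at a time.

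**Theorem 6.** *For every stopping rule and $\theta\in\{0,\frac12\}$, there is a two-worker instance of margin $1/2$ with the following property. For every $T\ge14/\beta_0$, with probability tending to 1 as $N\to\infty$, the team $x_N$ has bias at most $-1/4$ on a fraction $\beta_0/(800\Lambda)$ of the workload.*

*Proof.* Let $\mu=\beta_0/(800\Lambda)$. Since $\Lambda\ge\frac38\beta_0$, we have $\mu\le1/300$. With probability $1-\mu$, let $b=(\frac12,1)$. With probability $\mu$, let $b=(z,z-\frac32)$, where $z$ has the symmetric triangular density $f$ on $[\frac34,1]$. This density is 64-Lipschitz on $\mathbb R$.

The team $(1-w,w)$ has bias $(1+w)/2$ on the first kind of HIT and $z-\frac32w$ on the second. We start at $w=1/6$, so the margin is $1/2$. Since $\beta$ is odd,
$$\mathbb E_z\,\beta(z-\tfrac32w)=\int_0^1\beta(m)\big[f(\tfrac32w+m)-f(\tfrac32w-m)\big]\,dm\le128\Lambda .$$
Hence, for every $w$,
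$$s_2-s_1\ge\tfrac12(1-\mu)\beta_0-192\,\mu\Lambda\ge\beta_0/4 .$$

Along $\dot x=v(x)$, the derivative of $\ln\frac w{1-w}$ is $s_2-s_1$. So at time $T$ this quantity is at least $3.5-\ln5>\ln5$, which means $w>5/6$. Every HIT of the second kind then has bias below $-1/4$. Lemma 3(b) transfers this to $x_N$. ∎

### 6.2 The characterization

For the plain score, define the *worst-case drift*
$$\Delta(\gamma,T)=\sup\ \limsup_{N\to\infty}\ \mathbb E\,\mathrm{drift}_0(x_N).$$
The supremum is over all instances of margin $\gamma$, with any number of workers.

An uncapped rule can be truncated at any odd $M\ge3$. Write $\Delta_M$ and $L_M$ for the resulting quantities. We call the rule *stable* if $\Delta_M(\gamma,T)\to0$ as $M\to\infty$, for all $\gamma,T>0$.

**Theorem 7.** *Use the plain score.*

*(a) For a capped rule, let $\underline c$ and $\bar c$ be the minimum and maximum of $c$ on $[\frac12,1]$. If $\underline c\ge8$, then*
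$$\frac{\underline c}{1600\,(L-1)}\ \le\ \Delta\Big(\frac12,\frac{56}{\underline c}\Big)\ \le\ \frac{7\,\bar c\,\sqrt{\bar c/\underline c}}{L-1}.$$

*(b) An uncapped rule with $\sup_{m\ge\gamma}c(m)<\infty$ for all $\gamma>0$ is stable if and only if $L=\infty$.*

*(c) If such a rule errs with probability at most some $\delta<1/2$ at every positive bias, then it is stable.*

*Proof.* (a) Lemma 2 gives $\beta_0\ge(\underline c-4)/2\ge\underline c/4$ and $\Lambda=(L-1)/2$. The lower bound follows from Theorem 6. By (6), $H\le1+\bar c/4\le\bar c/2$. The upper bound follows from Theorem 4(a) as $\rho\to0$.

(b) Under a uniformly random bias, $\tau$ is almost surely finite. Fatou's lemma gives $\liminf_M L_M\ge L$. By (6), $H$ is bounded independently of $M$ for each $\gamma$. So if $L=\infty$, Theorem 4(a) gives stability.

Now suppose $L<\infty$. Under a uniformly random bias, $S_t/(t+2)$ is the posterior mean of $m$, and hence a bounded martingale. Let $\mathcal F_M$ be the history up to round $M$. On $\{\tau>M\}$, optional stopping gives
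$$|S_M|\le(M+2)\,\mathbb E\Big[\frac{|S_\tau|}{\tau+2}\,\Big|\,\mathcal F_M\Big]\le\mathbb E\big[\,|S_\tau|\,\big|\,\mathcal F_M\big].$$
Thus $L_M\le L$.

Since $c(1)<\infty$, we have $\nu_{a,0}>0$ for some $a\ge2$. All terms in (3) are nonnegative for $m\geq 0$. So for $M>a$, this one term bounds $\beta_0$ below by a constant $\beta_*>0$ that does not depend on $M$. Theorem 6 now gives
$$\Delta_M(\tfrac12,14/\beta_*)\ge\beta_*/(400L)$$
for all such $M$, and the rule is not stable.

(c) By Wald's identity and (1),
$$L\ge\int_0^1m\,c(m)\,dm\ge\mathrm{kl}_\delta\int_0^1\frac{1-m^2}{2m}\,dm=\infty .\qquad∎$$

**Discussion.** Majority over a fixed odd number $t\ge9$ of votes has $L\le t=\underline c$. Stopping at a fixed lead $t\ge8$, with any odd cap $M\ge t$, has $L\le t\le\underline c$. In both cases the worst-case drift is at least $1/1600$ for every $t$. Raising $t$ makes the initial error exponentially small and leaves this bound unchanged.

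The threshold is narrow. Consider the uncapped rule $|S_t|\ge C\sqrt t$ with a constant $C>1$. At bias 0 it stops in each late dyadic block of rounds with conditional probability bounded below. So $\Pr_0[\tau>t]=O(t^{-\lambda})$ for some $\lambda>0$. Under a uniformly random bias, each surviving sequence of length $t$ has probability $O(t^{-1/2}2^{-t})$, so $\Pr[\tau>t]=O(t^{-1/2-\lambda})$. Hence $L\le C\,\mathbb E\sqrt\tau+1<\infty$, and this rule is not stable. Replacing $C$ by the slowly growing $C_t$ of Section 5 makes it stable.

### 6.3 Long horizons

The horizon cannot be removed from Theorem 4(a). A long chain of workers, each close to the last, can carry the team arbitrarily far.

**Theorem 8.** *For every stopping rule, $\theta\in\{0,\frac12\}$ and $\alpha\in(0,1)$, there are an instance of margin $1/2$ and a horizon $T$ with the following property. With probability tending to 1 as $N\to\infty$, the team $x_N$ has bias at most $-1/2$ on a fraction $1-\alpha$ of the workload.*

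*Proof.* Choose $W$ so large that
$$2\lambda:=\frac{\alpha\beta_0}{2(W+2)}-\frac{8\Lambda}{W^2}>0 .$$
Place workers $i=0,\dots,n-1$ at positions $\xi_i=ih$. Here $(n-1)h=W+2$, and $n$ is large enough that $h<1/4$ and $3Kh\le\lambda$.

There are two kinds of HITs. With probability $\alpha$, a worker at position $\xi$ has bias $\frac12+\frac{\xi}{2(W+2)}$. Otherwise we draw $z$ from the symmetric triangular density $f$ on $[1,W+1]$, and her bias is $z-\xi$ clipped to $[-1,1]$. The density $f$ is $4/W^2$-Lipschitz. On the second kind of HIT, the first worker is always right and the last is always wrong.

Given a team, let $m_*$ and $m_z$ be its biases on the two kinds of HITs. The score $g(\xi)$ of a worker at position $\xi$ satisfies
$$g'(\xi)=\frac{\alpha\,\beta(m_*)}{2(W+2)}-(1-\alpha)\int_{\xi-1}^{\xi+1}\beta(m_z)f(z)\,dz .$$

Suppose first that the team is a single worker at $\zeta\ge\xi$. The integrand can be positive only at points $z=\zeta+m$ with $0<m\le1$. For each such point in the window, $\zeta-m$ is also in the window. Pairing the two bounds the integral by $\int_0^1\beta(m)\,8m/W^2\,dm=8\Lambda/W^2$. Hence $g'(\xi)\ge2\lambda$.

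Now let $x$ be any team with $x_i+x_{i+1}\ge1-h$. Its bias on every HIT is within $3h$ of that of worker $i+1$. So $g'(\xi)\ge2\lambda-3Kh\ge\lambda$ for $\xi\le\xi_{i+1}$, and
$$s_{j+1}(x)-s_j(x)\ge\lambda h\qquad\text{for all }j\le i.\tag{8}$$

We claim that for each $i$, some solution of $\dot x=v(x)$ has support $\{0,\dots,i\}$, starts with weight above $3/4$ on worker 0, and converges to the point mass on worker $i$. This is trivial for $i=0$.

Given such a solution for $i$, choose a time at which $x_i>1-h$. Move a small positive initial weight to worker $i+1$. By continuity, worker 0 still starts above $3/4$, and $x_i>1-h$ still holds at the chosen time. While (8) applies, every ratio $x_j/x_{j+1}$ with $j\le i$ decays at rate at least $\lambda h$. In particular $x_i+x_{i+1}$ does not decrease, so (8) applies from then on. The new solution therefore converges to worker $i+1$, which proves the claim.

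For $i=n-1$ we get an initial team of full support and margin $1/2$. Choose a time $T$ at which the last worker has weight above $3/4$, and apply Lemma 3(b). ∎

## 7 Scalable gold HIT creation

**Algorithm.** We now run the loop with $\theta=\frac12$ and the rule (7) with a constant $C$. The cap $M$ is the first odd integer that is at least $C^2/\epsilon^2$. The weight $\sqrt\tau$ adapts an idea of [1], which uses the stopping time as a proxy for difficulty. There it sets the weight of a vote. Here it sets the weight of a HIT in the workers' scores.

**Analysis.** Let $t_m=C^2/(m+\epsilon)^2$.

**Lemma 9.** *For $\kappa,\epsilon\in(0,1/10]$ there is $C_0=O\big(\kappa^{-1}\sqrt{\ln(1/(\kappa\epsilon))}\big)$, with $C_0\ge80$, such that the following hold for all $C\ge C_0$.*

*(a) For $m\in[0,1]$, $c(m)\in(1\pm\kappa)\,t_m$.*

*(b) For $m\in[\epsilon,1]$, $2\beta(m)\in(1\pm\kappa)\,t_m^{3/2}$, and the rule errs with probability at most $\kappa$.*

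*Proof.* Let $\lambda=\kappa/20$ and assume $\lambda C\ge4$. Call a vote sequence *typical* if $|S_t-mt|\le\lambda C\sqrt t$ for all $t\le M$. Fixing one vote changes $S_t$ by at most 2. So by Hoeffding's inequality, with or without one fixed vote, a sequence is atypical with probability at most $\pi=2M\exp(-\lambda^2C^2/8)$. Choose $C_0$ so that also $B\pi\le\lambda$ for all $C\geq C_0$.

On a typical sequence, stopping at round $t$ requires $(m+\epsilon)\sqrt t\ge(1-\lambda)C$. The rule stops no later than the first odd $t$ with $(m+\epsilon)\sqrt t\ge(1+\lambda)C$. Since $\lambda t_m\ge2$, we get $\tau\in(1\pm4\lambda)t_m$. Atypical sequences change the mean by at most $M\pi\le\lambda$, which proves (a).

If $m\ge\epsilon$, a wrong output implies $S_\tau\le m\tau-C\sqrt\tau$, so the sequence is atypical. Thus the error probability is at most $\pi$, and $A(-m)\le B\pi$. By (2),
$$(1-\pi)\big((1-4\lambda)t_m\big)^{3/2}\le A(m)\le\big((1+4\lambda)t_m\big)^{3/2}+B\pi .$$
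This proves (b). ∎

Integrating (b) gives, for $m\ge\epsilon$,
$$u(m)\in(1\pm\kappa)\,\frac{C^3}4\Big[\frac1{(m+\epsilon)^2}-\frac1{(1+\epsilon)^2}\Big].\tag{9}$$
So the potential is approximately the cost, up to scaling and a shift.

**Theorem 10.** *Consider an instance of margin $\gamma$. Let $\kappa\in(0,1/20]$, $\epsilon\in(0,\gamma/10]$ and $C\ge C_0$, and assume (5) with $\rho\le\kappa/B$.*

*(a) With probability at least $1-\rho$, every team $x_k$ has cost $O(C^2/\gamma^2)$ and error rate at most*
$$\kappa+\frac{5\epsilon}{\gamma^2}\Big(1+\frac{\sqrt{C^3T}}{\gamma}\Big).$$

*(b) Suppose in addition that one of the following holds:*

- *(i) $b$ takes finitely many values, each with probability at least $100\epsilon^2/\gamma^2$;*
- *(ii) $b_i\ge\epsilon$ for all workers and all HITs.*

*Then for any $T$, with probability at least $1-\rho$, every team $x_k$ has error rate at most $\kappa$. If moreover $C^3T\ge16\ln(e/x_{\min})/\kappa$, then*
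$$\mathbb E\,\frac1N\sum_{k<N}\mathrm{cost}(x_k)\le(1+14\kappa)\,\mathrm{cost}(x^*)$$
*for every team $x^*$ whose bias is nonnegative on all HITs.*

*Proof.* From (9), $\epsilon\le1/10$ and $C\ge80$ we get
$$H\le\frac{C^3}{3\gamma^2},\qquad\psi(\epsilon)\ge\frac{C^3}{15\epsilon},\qquad u(\epsilon)\ge\frac{C^3}{18\epsilon^2}.$$
Let $\Phi(x)=\mathbb E_b(|\langle x,b\rangle|+\epsilon)^{-2}\ge1/4$. By Lemma 9, $\mathrm{cost}(x)\in(1\pm\kappa)C^2\Phi(x)$. Let $\mathcal G$ be the event of Theorem 4.

(a) The error rate is at most $\kappa+\mathrm{drift}_\epsilon(x_k)$, and Theorem 4(a) gives the stated bound. By (9) and the monotonicity of $u$, we have $(|m|+\epsilon)^{-2}=O(1+u(m)/C^3)$ for all $m$. Hence $\Phi(x_k)=O(1+H/C^3)=O(\gamma^{-2})$ on $\mathcal G$.

(b) We first show that on $\mathcal G$ every $x_k$ has bias at least $\epsilon$ on every HIT. This is immediate in case (ii). In case (i), a value of $b$ with $|\langle x_k,b\rangle|\le\epsilon$ would contribute at least $100C^3/(18\gamma^2)>H$ to $U(x_k)$. One step changes a bias by at most $1/M<\epsilon$, so no bias can jump over $[-\epsilon,\epsilon]$. The error bound now follows from Lemma 9.

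For the cost, fix a HIT. Let $m=\langle x_k,b\rangle$ and $m^*=\langle x^*,b\rangle$, and put $z=m+\epsilon$ and $z_*=m^*+\epsilon$. The AM–GM inequality gives $2z_*/z^3\ge3/z^2-1/z_*^2$. So on $\mathcal G$,
$$\beta(m)(m^*-m)\ge\frac{C^3}2\Big[(1-\kappa)\frac{z_*}{z^3}-\frac{1+\kappa}{z^2}\Big]\ge\frac{C^3}4\Big[\frac{1-5\kappa}{z^2}-\frac1{z_*^2}\Big].$$
Averaging over HITs,
$$\langle s(x_k),x^*-x_k\rangle\ge\frac{C^3}4\big[(1-5\kappa)\Phi(x_k)-\Phi(x^*)\big].$$

Outside $\mathcal G$ the left side is at least $-B$. Let $\bar\Phi=\frac1N\sum_{k<N}\Phi(x_k)$. Lemma 3(c) gives
$$(1-5\kappa)\,\mathbb E[\bar\Phi\,\mathbf 1_{\mathcal G}]\le\Phi(x^*)+\frac4{C^3}\Big(\frac{\ln(e/x_{\min})}T+\rho B\Big)\le(1+2\kappa)\,\Phi(x^*).$$
The complement of $\mathcal G$ adds at most $\rho M\le\kappa$ to the expected average cost. The ratio to $\mathrm{cost}(x^*)$ is therefore at most
$$\frac{(1+\kappa)(1+2\kappa)}{(1-\kappa)(1-5\kappa)}+\kappa\le1+14\kappa .\qquad∎$$

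**Discussion.** Case (i) covers every finite workload of positive margin once $\epsilon$ is small enough. It allows unanimous factions that are wrong on some types and cheaper than every correct team. Case (ii) is the assumption of [1] that all workers favor the correct answer, here with a margin. It lets skill interact with difficulty in any way, whereas the gold-creation model of [1] has a single difficulty level.

Some continuous workloads also admit a bound with no horizon in it. If the vectors $b$ lie on a curve of bounded $\ell_\infty$-length, then Theorem 4(b) with $r=\epsilon$ and $J=O(1/\epsilon)$ bounds the drift by $O(\epsilon/\gamma^2)$.

## 8 Discussion and Conclusions

In a system that grades itself, the stopping rule also decides which HITs dominate the workers' scores. At a fixed horizon, and for rules with bounded cost away from ties, agreement scoring is safe in the limit of large caps exactly when the expected final lead under a uniform bias is infinite. The $1/m^2$ cost that any reliable rule must pay near a tie is just enough to meet this condition.

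The guarantee preserves the initial verdicts, including the wrong ones. It is informative only when the initial potential is small compared with $\Lambda$, which requires that few HITs start near a tie. The step size in (5) is polynomially small but very conservative, and we have not tested the loop on platform data.

Several questions remain open. Theorem 8 shows that the horizon must enter the general bound, but we do not know whether $\sqrt T$ is the right dependence. We have proved near-optimal cost only under the hypotheses of Theorem 10(b). Finally, Lemma 1 uses that a binary HIT has a one-dimensional bias, so HITs with more answers will need a new argument or a different score.
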